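# Jumps versus volatility under proportional transaction costs: sharp distribution-free bounds for small costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider an investor with power or logarithmic utility of consumption who trades one stock at a proportional cost $\varepsilon$, without borrowing or short sales, and whose Merton fraction lies in $(0,1)$. We prove that the Black–Scholes cube root formulas for the welfare loss and for the no transaction cone are upper bounds in every Lévy market with finite expected return. The relative error is $O(\varepsilon^{1/3})$ and depends on the market only through three constants of the frictionless problem. So to leading order Brownian motion is the worst case, whatever the jump sizes. If returns may be dependent while the frictionless solution stays constant, the worst leading order loss is larger by exactly the factor $3^{1/3}$. Finally, for risk aversion at most one and costs of any size, adding compensated Lévy jumps to a Black–Scholes stock with Merton fraction in $(0,1)$ turns both edges of the cone towards the bank account.

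**Key-words:** Portfolio selection, Transaction costs, Lévy processes, Singular stochastic control, Distribution-free bounds, Comparative statics.

## 1 Introduction

This paper asks how much proportional transaction costs can hurt an investor when the stock price may jump, and where the jumps put the no transaction cone. We work in the market of Framstad, Øksendal and Sulem [FØS2]. Prices are discounted, so the bank pays no interest, and the stock satisfies

$$dS(t)=S(t^-)\Big(\alpha\,dt+\sigma\,dW(t)+\int_{-1}^\infty\eta\,\tilde N(dt,d\eta)\Big),\qquad S(0)=1.\tag{1.1}$$

Here $\sigma\ge0$, $W$ is a Wiener process, and $\tilde N$ is a compensated Poisson random measure. Of its Lévy measure $\nu$ we only require $\int(\eta^2\wedge|\eta|)\,\nu(d\eta)<\infty$.

Let $X$ be the bank balance and $Y$ the stock holding, valued at the selling price. The buying price is $1+\varepsilon$ times the selling price, where $\varepsilon>0$. With consumption rate $c$, cumulative purchases $\mathcal L$ and cumulative sales $\mathcal M$, the position $Z=(X,Y)$ obeys

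$$dX=-c\,dt-(1+\varepsilon)\,d\mathcal L+d\mathcal M,\qquad dY=Y(t^-)\frac{dS}{S(t^-)}+d\mathcal L-d\mathcal M.\tag{1.2}$$

**Definition 1.1.** A policy is *admissible* if $c\ge0$ is progressively measurable, $\mathcal L$ and $\mathcal M$ are adapted, nondecreasing and right-continuous, and $X,Y\ge0$.

Fix $\gamma<1$ and let $R=1-\gamma$ be the risk aversion. Put $U(c)=(c^\gamma-1)/\gamma$, with $U=\log$ if $\gamma=0$. We write the value function as

$$V(x,y)=\sup\mathbb E^{x,y}\Big[\int_0^\infty\delta e^{-\delta t}U(c(t))\,dt\Big]=U(H(x,y)).\tag{1.3}$$

Without costs, keeping the fraction $\pi$ of wealth in the stock earns the certainty equivalent rate of return

$$g(\pi)=\alpha\pi-\tfrac12R\sigma^2\pi^2+\int[U(1+\pi\eta)-\pi\eta]\,\nu(d\eta).\tag{1.4}$$

We assume throughout that $g$ has a unique maximizer $u$ on $[0,1]$, the *Merton fraction*, and that

$$0<u<1,\qquad\delta>\max(0,\gamma g^*),\qquad\text{where }g^*=g(u).\tag{1.5}$$

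An investor with unit wealth and a sure return $b$, where $\gamma b<\delta$, consumes at the proportional rate $n(b)=(\delta-\gamma b)/R$. Call the resulting utility $U(K(b))$. Then $K$ is an increasing bijection onto $(0,\infty)$, and $(\log K)'=1/n$. Let $B=K^{-1}$. When $\varepsilon=0$ it is optimal to keep the fraction $u$, and $H=K(g^*)(x+y)$. We therefore measure the *loss* from transaction costs as a rate of return:

$$\ell(x,y)=g^*-B\Big(\frac{H(x,y)}{x+y}\Big).\tag{1.6}$$

In [FØS1] and [FØS2] it is observed that, without costs, jumps act like a rise in volatility. The natural *equivalent variance* is

$$\Sigma=-\frac{g''(u)}R=\sigma^2+\int\frac{\eta^2}{(1+u\eta)^{1+R}}\,\nu(d\eta).\tag{1.7}$$

Indeed, the Black–Scholes market with variance $\Sigma$ and drift $R\Sigma u$ has the same Merton fraction and the same penalty for small deviations from it. Put

$$\theta=u(1-u),\qquad\Delta=\Big(\frac{3\varepsilon\theta^2}{4R}\Big)^{1/3},\qquad\ell_0=\tfrac12R\Sigma\Delta^2.\tag{1.8}$$

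For $\nu=0$, Davis and Norman [DN] and Shreve and Soner [SS] showed that it is optimal to keep $Y/(X+Y)$ in an interval $[\omega_-,\omega_+]$. By the expansions of Janeček and Shreve [JS], Gerhold, Muhle-Karbe and Schachermayer [GMS] and Choi [C],

$$\ell\sim\ell_0\quad\text{and}\quad\omega_\pm-u\sim\pm\Delta\qquad\text{as }\varepsilon\to0,\text{ if }\nu=0.\tag{1.9}$$

See [R] for the underlying heuristics and [KM] for general continuous prices.

Much less is known with jumps. In [FØS2] the optimal policy is shown, under regularity assumptions, to be reflection in a cone again, but the cone is not located. The viscosity theory is extended in [DKL], and a jump diffusion model is analysed in [LL]. The small cost problem becomes nonlocal, as noted in [MRS]. Rosenbaum and Tankov [RT] find asymptotically optimal rebalancing rules of hitting time type in a fixed pure jump model. Mordecki and Oliú [MO] study the related ergodic control problem and solve it for stable processes.

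An expansion in a fixed market has a drawback, since as $\varepsilon\to0$ every given jump becomes large compared with the cone. Yet for $u=0.6$, $R=3$ and $\varepsilon=1\%$, the price must move by about 20% to carry the position from $u$ to $u\pm\Delta$. What is needed is an estimate that is uniform over all jump distributions.

The purpose of this paper is to give such estimates, with the best leading constants, and to find the direction in which jumps move the cone.

* In every Lévy market satisfying (1.5), the loss is at most $\ell_0$ and both edges lie within $\Delta$ of $u$, up to a factor $1+O(\varepsilon^{1/3})$. The error depends on the market only through $u$, $\Sigma$ and $g^*$ (Theorem 3.2). By (1.9) the leading constants are sharp.
* Independence of returns is essential. Among markets with random characteristics and a constant frictionless solution, the sharp leading order bound is $3^{1/3}\ell_0$ (Theorem 4.2).
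* Let $0\le\gamma<1$ and let $\varepsilon>0$ be arbitrary. Adding compensated Lévy jumps to a Black–Scholes market satisfying (1.5) lowers $\omega_-$ and $\omega_+$, strictly if $\nu$ is finite (Theorem 5.3). This extends the frictionless comparison of Merton fractions in [FØS1]. For comparative statics within the diffusion model, see [HTZ].

The first result is in the spirit of Kingman's inequality [Kn], in which the Brownian heavy traffic formula bounds the mean waiting time in every stable GI/G/1 queue. Our proof does not solve the nonlocal equation. It averages the variational inequality over the Black–Scholes interval.

## 2 The integro-variational inequality

Let $\mathcal H$ be the set of continuous concave functions $h$ on the closed first quadrant which are homogeneous of degree one, positive off the origin, and satisfy

$$h_x\le h_y\le(1+\varepsilon)h_x\quad\text{a.e.}$$

The last condition says that no transaction increases $h$. Put $\omega=y/(x+y)$, and call $k(\omega)=h(1-\omega,\omega)$ the *profile* of $h$. Then $h_x=k-\omega k'$ is nondecreasing in $\omega$ and $h_y=k+(1-\omega)k'$ is nonincreasing. Hence

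$$h(1,0)\le h_x\le h(0,1)\le h_y\le(1+\varepsilon)h(1,0).\tag{2.1}$$

A jump $\eta$ moves $\omega$ to $\omega_\eta$, and we let $\pi=yh_y/h$. Explicitly,

$$\omega_\eta=\omega+\frac{\omega(1-\omega)\eta}{1+\omega\eta},\qquad\pi=\omega+\omega(1-\omega)\frac{k'}k.\tag{2.2}$$

Define

$$\mathcal A\varphi=\alpha y\varphi_y+\tfrac12\sigma^2y^2\varphi_{yy}+\int[\varphi(x,y+y\eta)-\varphi-y\eta\varphi_y]\,\nu(d\eta),\qquad\mathcal Gh=h^{-\gamma}\mathcal A\,U(h).$$

Multiplying $h$ by a positive constant does not change $\mathcal Gh$. Direct computation gives

$$\mathcal Gh=g(\pi)+\tfrac12\sigma^2\omega^2(1-\omega)^2\frac{k''}k-\int\Big[U(1+\pi\eta)-U\Big((1+\omega\eta)\frac{k(\omega_\eta)}{k(\omega)}\Big)\Big]\nu(d\eta).\tag{2.3}$$

The integrand is nonnegative when $k$ lies below its tangent at $\omega$, because

$$1+\pi\eta=(1+\omega\eta)\,\frac{k(\omega)+k'(\omega)(\omega_\eta-\omega)}{k(\omega)}.\tag{2.4}$$

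For $\varphi=U(h)$ we have

$$\sup_{c>0}\{\mathcal A\varphi-c\varphi_x-\delta\varphi+\delta U(c)\}=h^\gamma\big(\mathcal Gh-B(h_x)\big).\tag{2.5}$$

Finally, put $\bar n=\max(n(0),n(g^*))$. Since $(\log K)'=1/n$,

$$B(p')-B(p)\le\bar n\log(p'/p)\qquad\text{for }K(0)\le p\le p'\le K(g^*).\tag{2.6}$$

In the next lemma $\alpha,\sigma,\nu$ may be predictable processes, provided that $|\alpha|+\sigma^2+\int(\eta^2\wedge|\eta|)\,\nu(d\eta)$ is bounded.

**Lemma 2.1 (Verification).** *Let $b\ge0$ and $\gamma b<\delta$.*

**a)** *Let $h_t(x,y)=p_tx+q_ty$, where $p,q$ are bounded semimartingales with $1\le p\le q\le(1+\varepsilon)p$. Suppose that, without consumption or trade, the drift rate of $U(h_t(Z(t)))$ is at most $b\,h_t(Z(t))^\gamma$ at every position with $x>0$. Then $H\le K(b)h_0$.*

**b)** *Let $h\in\mathcal H$ have a $C^2$ profile, and let $0<\omega_1<\omega_2<1$. Suppose that $h_y=(1+\varepsilon)h_x$ for $\omega\le\omega_1$, that $h_y=h_x$ for $\omega\ge\omega_2$, and that $\mathcal Gh\ge b$ on $[\omega_1,\omega_2]$ at all times. Then $H\ge K(b)(x+y)/(1+\varepsilon)$.*

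*Proof.* **a)** We perturb the policy, much as in [HHJ]. Let $n_0=n(0)$ and $a>0$. Add $ae^{-n_0t}$ to the bank balance and $an_0e^{-n_0t}$ to consumption. Trades do not increase $h_t$, and $B(K(b)p_t)\ge b$. So by Itô's formula and (2.5),

$$e^{-\delta t}U\big(K(b)h_t(Z(t))\big)+\int_0^t\delta e^{-\delta s}U(c(s))\,ds$$

is a local supermartingale for the perturbed policy. Both arguments of $U$ exceed a constant multiple of $e^{-n_0t}$. Since $\delta+\gamma n_0=n_0>0$, the resulting discounted lower bounds are integrable and tend to zero. Apply Fatou's lemma, let $t\to\infty$, and then let $a\to0$.

**b)** Normalize $h(1,0)=1$, so that $x+y\le h\le(1+\varepsilon)(x+y)$. Let $Z^0$ be the position without consumption which is kept in $[\omega_1,\omega_2]$ by the two-sided Skorohod reflection of $\log(Y/X)$. Its trades leave $h$ unchanged, so $U(e^{-bt}h(Z^0(t)))$ is a local submartingale.

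For $\gamma\ne0$, the process $h(Z^0)^\gamma$ is the stochastic exponential of a process with bounded drift and diffusion coefficients and with jumps bounded by a multiple of $|\eta|$. For $\gamma=0$, the process $\log h(Z^0)$ is itself of this kind. By Davis's inequality, applied on short intervals, the running supremum is integrable. Hence $\mathbb E\,U(e^{-bt}h(Z^0(t)))\ge U(x+y)$.

Put $n=n(b)$. The position $e^{-nt}Z^0(t)$ finances the consumption $c=ne^{-nt}(X^0+Y^0)$, and

$$\mathbb E\,U(c(t))\ge U\big(ne^{(b-n)t}(x+y)/(1+\varepsilon)\big).$$

Integrating against $\delta e^{-\delta t}dt$ gives the claim. $\square$

Immediate liquidation, and part a) with $p=q=1$, give

$$K(0)(x+y)\le H(x,y)\le K(g^*)(x+y).\tag{2.7}$$

We return to the Lévy market. The dynamics are linear and $U$ is concave, so $H$ is homogeneous and quasiconcave, hence concave. No transaction increases $H$, and this also gives continuity on the axes. Thus $H\in\mathcal H$. The ratio $H_y/H_x$ is nonincreasing in $\omega$. As in [FØS2], we define the edges of the *no transaction cone* through the value function:

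$$\omega_-=\sup\{\omega:H_y=(1+\varepsilon)H_x\text{ on }(0,\omega)\},\qquad\omega_+=\inf\{\omega:H_y=H_x\text{ on }(\omega,1)\}.$$

A *test function at $P$* is a continuous function $h$, homogeneous of degree one and positive off the origin, which is $C^2$ near $P$ and has $h(P)=H(P)$.

**Lemma 2.2.** *Let $h$ be a test function at a point $P$ of the open quadrant.*

**a)** *If $h\le H$, then $\mathcal Gh\le B(h_x)$ at $P$.*

**b)** *If $h\ge H$, and $h_x<h_y<(1+\varepsilon)h_x$ at $P$, then $\mathcal Gh\ge B(h_x)$ at $P$. For linear $h$ this also holds when $P\ne0$ lies on an axis.*

*Proof.* This is the usual viscosity argument; compare [FØS2] and [DKL]. For bounded stopping times $\tau$ we have the dynamic programming principle

$$V(P)=\sup\mathbb E\Big[\int_0^\tau\delta e^{-\delta t}U(c)\,dt+e^{-\delta\tau}V(Z(\tau))\Big].$$

No measurable selection is needed here: by homogeneity and continuity of $H$, it suffices to paste multiples of finitely many nearly optimal policies. Put $\varphi=U(h)$.

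**a)** Make no trades, and consume at a constant rate until the position leaves a small ball around $P$. Apply Dynkin's formula, divide by $\mathbb E\tau$, shrink the ball, and use (2.5).

**b)** Suppose the inequality fails. The function $\mathcal Gh$ is upper semicontinuous near $P$, and $U(c)/c\to0$ as $c\to\infty$. So there are $a>0$ and a closed ball around $P$, relative to the quadrant, on which the following hold. The expression in braces in (2.5) is at most $-a(1+c)$, and both kinds of trade decrease $\varphi$ at a rate of at least $a$.

Take any policy, and let $\tau$ be the smaller of $1$ and the exit time from the open ball. At $\tau$, carry out only the part of the trade which stays in the closed ball, and none of it if a price jump has already left the ball. This does not decrease $V(Z(\tau))$. Since $V\le\varphi$, Itô's formula bounds the performance of the policy by

$$\varphi(P)-ae^{-\delta}\,\mathbb E\Big[\tau+\int_0^\tau c\,dt+\mathcal L(\tau)+\mathcal M(\tau)\Big].$$

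For linear $h$, the jumps $\eta\le-1/2$ make nonpositive contributions, so their compensator may be allowed to equal $-\infty$.

Choose $t_0\in(0,1)$ so small that, with probability at least $1/2$, the price moves little on $[0,t_0]$ compared with the radius of the ball. On this event the position can leave the ball before $t_0$ only if consumption and trade exceed a fixed positive amount. So the expectation has a positive lower bound which does not depend on the policy. This contradicts $V(P)=\varphi(P)$. $\square$

Suppose a $C^2$ function $\psi$ touches the profile $k$ of $H$ locally from above or below. Then $k+\chi(\psi-k)$, where $\chi$ is a cutoff with small support, is the profile of a test function. We use this below.

**Corollary 2.3. a)** *We have $\mathcal GH\le B(H_x)$ for a.e. $\omega\in(0,1)$, with equality a.e. on $(\omega_-,\omega_+)$.*

**b)** *With $\pi_-=(1+\varepsilon)\omega_-/(1+\varepsilon\omega_-)$,*

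$$g(\pi_-)\ge B(H(1,0)),\qquad g(\omega_+)\ge B(H(0,1)).$$

*Proof.* **a)** The concave function $k$ has a second order expansion at a.e. $\omega_0$. Take for $\psi$ its Taylor polynomial plus or minus $a(\omega-\omega_0)^2$, apply Lemma 2.2, and let $a\to0$.

**b)** For $1<s<1+\varepsilon$, let $p_s$ be the maximum of $H/(x+sy)$, attained at $(x_s,y_s)$. Lemma 2.2b) with $h=p_s(x+sy)$ gives

$$g\big(sy_s/(x_s+sy_s)\big)\ge B(p_s).$$

The ratio $H/(x+sy)$ increases in $\omega$ where $H_y/H_x>s$ and decreases where $H_y/H_x<s$. So the maximizer tends to $\omega_-$ as $s\uparrow1+\varepsilon$, and to $\omega_+$ as $s\downarrow1$. In these limits $p_s$ tends to $H(1,0)$ and $H(0,1)$ respectively. Now use the upper semicontinuity of $g$. $\square$

## 3 Distribution-free bounds in Lévy markets

Put $d=\Delta/\theta$, so that

$$\varepsilon\theta^2=\tfrac43R\Delta^3,\qquad\varepsilon=\tfrac43R\theta d^3.\tag{3.1}$$

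In Sections 3 and 4, the constants $C$, $d_0$ and those implied by $O(\cdot)$ depend **only on $\gamma$**.

Let $\zeta=\eta/(1+u\eta)$. Then $|\zeta|\le1/\theta$ for every $\eta>-1$, and

$$1+\omega\eta=(1+u\eta)\big(1+(\omega-u)\zeta\big),\qquad\Sigma=\sigma^2+\int(1+u\eta)^\gamma\zeta^2\,\nu(d\eta).$$

Hence, if $|\omega-u|\le t\theta$ with $t\le1/2$, then uniformly in $\eta$ and in the market,

$$1+\omega\eta=(1+u\eta)(1+O(t)),\qquad\omega(1-\omega)=\theta(1+O(t)),\qquad\omega_\eta-\omega=\theta\zeta(1+O(t)).\tag{3.2}$$

The first relation gives $g''(\omega)=-R\Sigma(1+O(t))$. Since $g'(u)=0$, it follows that

$$g^*-g(\omega)=\tfrac12R\Sigma(\omega-u)^2(1+O(t)).\tag{3.3}$$

The next lemma says that jumps act on the curvature of the profile through a convolution. The mass of the kernel is fixed by their share of $\Sigma$.

**Lemma 3.1.** *Let $d\le d_0$. There is a function $\Gamma\ge0$ on $\mathbb R$ with*

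$$\int\Gamma\le\tfrac12\theta^2(\Sigma-\sigma^2)(1+Cd)\tag{3.4}$$

*and the following property. Let $h\in\mathcal H$ have $h(1,0)=1$, and let $\kappa$ be the measure $-k''$ on $(0,1)$. Then $\kappa$ has mass at most $\varepsilon$. At every $\omega\in[u-\Delta,u+\Delta]$ where $k$ is twice differentiable,*

$$g^*-\mathcal Gh\le(1+Cd)\Big[\tfrac12R\Sigma(\omega-u)^2+\tfrac12\sigma^2\theta^2|k''(\omega)|+\int\Gamma(v-\omega)\,\kappa(dv)\Big]+Cd\,\ell_0.\tag{3.5}$$

*Proof.* By (2.1), $1\le k\le1+\varepsilon$ and $0\le k'=h_y-h_x\le\varepsilon$. This bounds the mass of $\kappa$. We now estimate the three terms of (2.3).

By (2.2) and (3.1), $0\le\pi-\omega\le C\varepsilon\theta\le Cd\Delta$. So (3.3) gives

$$g^*-g(\pi)\le\tfrac12R\Sigma(\omega-u)^2+Cd\,\ell_0.$$

By (3.2), the diffusion term is at most $(1+Cd)\frac12\sigma^2\theta^2|k''|$ in absolute value.

For the jump term, let $E_\eta=k(\omega)+k'(\omega)(\omega_\eta-\omega)-k(\omega_\eta)$. By (2.4) and the concavity of $U$, the integrand in (2.3) is at most

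$$(1+\varepsilon)^R(1+\omega\eta)^\gamma E_\eta\le(1+Cd)(1+u\eta)^\gamma E_\eta.$$

By Taylor's formula, $E_\eta$ is the integral of $|\omega_\eta-v|\,\kappa(dv)$ over the $v$ between $\omega$ and $\omega_\eta$. By (3.2), $|\omega_\eta-\omega|\le\rho_\eta:=(1+Cd)\theta|\zeta|$. Hence

$$E_\eta\le\int(\rho_\eta-|v-\omega|)^+\,\mathbf 1_{\{(v-\omega)\eta>0\}}\,\kappa(dv).$$

So (3.5) holds with

$$\Gamma(t)=\int(1+u\eta)^\gamma(\rho_\eta-|t|)^+\,\mathbf 1_{\{t\eta>0\}}\,\nu(d\eta).$$

The integral of $\Gamma$ is $\frac12\int(1+u\eta)^\gamma\rho_\eta^2\,\nu(d\eta)$, which gives (3.4). $\square$

**Theorem 3.2.** *For every $\gamma<1$ there are $C$ and $d_0>0$ such that the following holds in every Lévy market (1.1) satisfying (1.5).*

**a)** *If $d\le d_0$, then for every initial position*

$$\ell(x,y)\le(1+Cd)\,\ell_0+\bar n\varepsilon.\tag{3.6}$$

*The last term can be omitted when $x=0$.*

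**b)** *Put $\bar\Delta^2=\Delta^2+2\bar n\varepsilon/(R\Sigma)$ and $\bar d=\bar\Delta/\theta$. If $\bar d\le d_0$, then*

$$|\omega_\pm-u|\le(1+C\bar d)\,\bar\Delta.\tag{3.7}$$

*Proof.* **a)** By Corollary 2.3a) and (2.1), $\mathcal GH\le B(H(0,1))$ a.e. In other words,

$$\ell(0,1)\le g^*-\mathcal GH(\omega)\qquad\text{for a.e. }\omega.$$

Apply Lemma 3.1 to $h=H/H(1,0)$, and average over $\omega\in[u-\Delta,u+\Delta]$. The pointwise second derivative satisfies $\int|k''|\,d\omega\le\varepsilon$. By Fubini's theorem,

$$\iint\Gamma(v-\omega)\,\kappa(dv)\,d\omega\le\varepsilon\int\Gamma.$$

So the shape of the Lévy measure drops out. Using (3.4) and then (3.1),

$$\ell(0,1)\le(1+Cd)\Big[\frac{R\Sigma\Delta^2}6+\frac{\Sigma\theta^2\varepsilon}{4\Delta}\Big]+Cd\,\ell_0=(1+Cd)\Big[\frac{\ell_0}3+\frac{2\ell_0}3\Big]+Cd\,\ell_0.$$

For a general position, (2.1) shows that $H/(x+y)$ lies between $H(0,1)/(1+\varepsilon)$ and $H(0,1)$. Now (2.6) gives (3.6).

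**b)** By part a) and Corollary 2.3b), both $g^*-g(\pi_-)$ and $g^*-g(\omega_+)$ are at most $(1+Cd)\frac12R\Sigma\bar\Delta^2$. Apply (3.3) with $t=2\bar d$, and use the concavity of $g$ outside that range. It follows that $\pi_-$ and $\omega_+$ lie within $(1+C\bar d)\bar\Delta$ of $u$. Finally, $0\le\pi_--\omega_-\le\varepsilon\pi_-(1-\pi_-)\le Cd\Delta$. $\square$

**Remark 3.3.** For given $u,\Sigma,g^*$ and preferences, $\ell_0$ is of order $\varepsilon^{2/3}$. So all corrections in (3.6) and (3.7) have relative order $\varepsilon^{1/3}$, even if $\nu$ varies with $\varepsilon$. By (1.9), the leading terms are attained when $\nu=0$.

**Remark 3.4.** In a fixed market with $\nu\ne0$, jumps are asymptotically strictly cheaper than the equivalent variance. To see this, average (3.5) over $|\omega-u|\le t\Delta$, where $0<t\le1$. The integral of $\Gamma$ over any interval of length $2\Delta$ is at most $\int(1+u\eta)^\gamma\min(\rho_\eta^2,2\Delta\rho_\eta)\,\nu(d\eta)$, which tends to zero with $\varepsilon$. Therefore

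$$\limsup_{\varepsilon\to0}\frac\ell{\ell_0}\le\inf_{0<t\le1}\Big(\frac{t^2}3+\frac{2\sigma^2}{3t\Sigma}\Big)=\Big(\frac{\sigma^2}\Sigma\Big)^{2/3}.$$

## 4 Dependent returns and the constant $3^{1/3}$

The averaging above works because the same kernel $\Gamma$ applies at every position. If the jump law may depend on past returns, it can always point across the cone. We now determine how much this can cost.

**Definition 4.1.** The class $\mathcal C(u,\Sigma)$ consists of the markets (1.1) with predictable $\alpha_t$, $\sigma_t$ and jump compensator $\nu_t(d\eta)dt$, bounded as in Lemma 2.1, which have the following property. At all times, the function $g_t$ given by (1.4) is maximal at $u$, its maximum is a deterministic constant $g^*$, and $-g_t''(u)\le R\Sigma$.

Without costs these markets have the same solution as a Lévy market: keep the fraction $u$ and consume at the proportional rate $n(g^*)$. We still assume (1.5) and define $\ell$ by (1.6). The bounds (2.7) remain valid.

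**Theorem 4.2.** *Let $\gamma<1$, $0<u<1$, $\Sigma>0$ and $d\le d_0$.*

**a)** *In every market in $\mathcal C(u,\Sigma)$, and for every initial position,*

$$\ell\le(1+Cd)\,3^{1/3}\ell_0+\bar n\varepsilon.$$

**b)** *There is a two-state pure jump market in $\mathcal C(u,\Sigma)$, depending on $\varepsilon$ and with $g^*=\frac12R\Sigma u^2(1+O(d))$, in which for every initial position*

$$\ell\ge(1-Cd)\,3^{1/3}\ell_0-\bar n\varepsilon.$$

*Proof.* Put $a=3^{-1/3}\Delta$. By (3.1),

$$\varepsilon\theta^2=4Ra^3,\qquad\tfrac32R\Sigma a^2=3^{1/3}\ell_0.\tag{4.1}$$

**a)** Choose a concave $C^2$ profile with $k(0)=1$ and $k'(0)=\varepsilon$, such that $|k''|$ vanishes outside $[u-a,u+a]$, has integral $\varepsilon$, and is at most $(1+d)\varepsilon/(2a)$. The corresponding $h$ lies in $\mathcal H$. It equals $x+(1+\varepsilon)y$ to the left of the interval and a multiple of $x+y$ to the right.

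Apply Lemma 3.1 to the characteristics at time $t$. On $[u-a,u+a]$ we obtain

$$g^*-\mathcal Gh\le(1+Cd)\frac\Sigma2\Big[Ra^2+\frac{\theta^2\varepsilon}{2a}\Big]=(1+Cd)\,3^{1/3}\ell_0.$$

Let $b$ be $g^*$ minus the right hand side. If $b\le0$, the claim follows from $\ell\le g^*$. Otherwise it follows from Lemma 2.1b) and (2.6).

**b)** The market has two states $i=\pm1$, and the state changes at every price jump. Let $\sigma=0$. In state $i$, jumps arrive at rate $\lambda_i$ and have the size $\eta_i=O(d)$ determined by

$$\zeta_i=\frac{\eta_i}{1+u\eta_i}=-\frac{2ia}\theta.$$

Choose $\alpha_i$ so that $g_i'(u)=0$. Then

$$g_i(u)=\lambda_i\big[U(1+u\eta_i)-u\eta_i(1+u\eta_i)^{-R}\big]=\tfrac12Ru^2\lambda_i\zeta_i^2(1+O(d)).$$

The equivalent variance in state $i$ is $\Sigma_i=\lambda_i\zeta_i^2(1+O(d))$. Choose the ratio of the rates so that $g_1(u)=g_{-1}(u)$, and their scale so that $\max_i\Sigma_i=\Sigma$. The market then belongs to $\mathcal C(u,\Sigma)$, and $g^*$ is as stated. By (4.1),

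$$\Sigma_i=\Sigma(1+O(d)),\qquad\lambda_i\varepsilon=R\Sigma a(1+O(d)).\tag{4.2}$$

We apply Lemma 2.1a), using in state $i$ the function $h^i$, where

$$h^{1}=(1+\varepsilon u)(x+y),\qquad h^{-1}=x+(1+\varepsilon)y.$$

Note that

$$h^{-i}/h^i=1+i\varepsilon(\omega-u)(1+O(\varepsilon)).\tag{4.3}$$

In state $i$ put $\pi=yh^i_y/h^i$. The drift rate of $U(h^{i(t)}(Z(t)))$, divided by $(h^i)^\gamma$, is

$$G_i(\pi)=g_i(\pi)+\lambda_i\Big[U\Big(\frac{h^{-i}(x,y+y\eta_i)}{h^i(x,y)}\Big)-U(1+\pi\eta_i)\Big].$$

The function $g_i(\pi)-\lambda_iU(1+\pi\eta_i)$ is linear in $\pi$, and the argument of the first $U$ is affine in $\pi$. So $G_i$ is concave on $[0,1]$.

Put $t=i(\pi-u)$, and suppose $0\le t\le2a$. By (3.2), $i(\omega_{\eta_i}-u)=t-2a+O(da)$. Then (3.3), (4.2) and (4.3) give

$$\begin{aligned}G_i&=g^*-\tfrac12R\Sigma t^2+R\Sigma a(t-2a)+O(d\Sigma a^2)\\&=g^*-\tfrac12R\Sigma\big[(t-a)^2+3a^2\big]+O(d\Sigma a^2).\end{aligned}$$

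For small $d$, the value at $t=a$ exceeds the values at $t=0$ and $t=2a$. By concavity, the maximum over $[0,1]$ is attained between these two points. Hence

$$G_i\le b:=g^*-(1-Cd)\,3^{1/3}\ell_0,$$

and $0<b<g^*$ for small $d$. Lemma 2.1a) gives $H\le K(b)(1+\varepsilon)(x+y)$, and (2.6) completes the proof. $\square$

## 5 The direction in which jumps turn the cone

In this section $\varepsilon>0$ is arbitrary. We return to Lévy markets and assume

$$0\le\gamma<1,\qquad0<\alpha<R\sigma^2,\qquad\delta>\frac{\gamma\alpha^2}{2R\sigma^2}.\tag{5.1}$$

A superscript $0$ refers to the market with the same $\alpha,\sigma$ and with $\nu=0$. We have $g\le g^0$, $g'(0+)=\alpha>0$ and $g'(1-)\le\alpha-R\sigma^2<0$. So both markets satisfy (1.5). We first prove the smoothness that we need.

**Lemma 5.1.** *We have $0<\omega_-<\omega_+<1$, and $H$ is $C^2$ in the open quadrant. Moreover $\mathcal GH\le B(H_x)$ there, with equality on $[\omega_-,\omega_+]$.*

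*Proof.* To show $\omega_->0$ and $\omega_+<1$, it suffices by Corollary 2.3b) to prove $B(H(1,0))>g(0)=0$ and $B(H(0,1))>g(1)$.

Choose $T$ with $e^{\alpha T}>1+\varepsilon$, and put $n_0=n(0)$. Starting from $(1,0)$, buy an amount $a$ of stock and sell it at $T$. This finances

$$c(t)=n_0e^{-n_0t}\big[1-(1+\varepsilon)a+\mathbf 1_{\{t\ge T\}}\,aS(T)e^{n_0T}\big].$$

At $a=0$ the utility is $U(K(0))$. Its right derivative is a positive multiple of $e^{\alpha T}-1-\varepsilon$. This proves the first inequality.

For the second we may assume $g(1)>-\infty$. Starting from $(0,1)$, sell an amount $a$, and then consume from both accounts at the proportional rate $n(g(1))$. At $a=0$ the utility is $U(K(g(1)))$. Its right derivative is an integral of $\mathbb E[S(t)^{\gamma-1}-S(t)^\gamma]$ with positive weights. This is positive, because $\mathbb ES(t)^\gamma/\mathbb ES(t)^{\gamma-1}=e^{tg'(1-)}<1$.

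Next, let a $C^2$ function $\psi$ with $\psi''<0$ touch $k$ locally from above at $\omega\in(0,1)$. Its slope cannot correspond to $h_y/h_x\in\{1,1+\varepsilon\}$, since $k$ would then be affine, with that slope, on one side of $\omega$. So Lemma 2.2b) applies. Using (2.3) and $B(h_x)\ge0$, we get

$$\tfrac12\sigma^2\omega^2(1-\omega)^2\psi''/k\ge-g^*.$$

Hence $k$ is locally semiconvex. Since it is also concave, $k'$ is locally Lipschitz, and in particular $\omega_-<\omega_+$.

The integral in (2.3) is now continuous in $\omega$. So Corollary 2.3a) says that $k''\le F$ a.e. for a continuous function $F$, with equality a.e. on $(\omega_-,\omega_+)$. Inside this interval $F\le0$. Outside it $k''=0$, so $F\ge0$. Thus $F(\omega_\pm)=0$ and $k\in C^2(0,1)$. $\square$

From now on we use the coordinate $z=\log(y/x)$, in which the edges are $z_\pm$. Put $w(z)=\log H(1,e^z)$. Then

$$\pi=w',\qquad H_x=e^w(1-\pi),\qquad\frac{H_y}{H_x}=\frac{e^{-z}\pi}{1-\pi}.$$

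Writing $D_\eta w(z)=w(z+\log(1+\eta))-w(z)$, we have

$$\mathcal GH=\alpha\pi+\tfrac12\sigma^2(\pi'+\gamma\pi^2-\pi)+\int[U(e^{D_\eta w})-\eta\pi]\,\nu(d\eta).\tag{5.2}$$

The key fact about the Davis–Norman solution is that the marginal value of cash is convex in the stock holding. This is a form of prudence in the sense of Kimball [Km].

**Lemma 5.2.** *The function $w^0$ is convex. For every $\eta\ne0$, the function $\Phi_\eta=U(e^{D_\eta w^0})-\eta\pi^0$ satisfies $\Phi_\eta<0$ and $\Phi_\eta'<0$.*

*Proof.* Let $m=V^0_x$, which is $C^1$ and homogeneous of degree $-R$. On the line $x=1$, put $f=-ym_y/m$ and $c=(\delta/m)^{1/R}$. Outside the cone and on its edges, $m$ is a multiple of $(x+sy)^{-R}$ with $s\in\{1,1+\varepsilon\}$, and $f=R\pi^0>0$.

Inside the cone $V^0$ is smooth. Differentiating its equation with respect to $x$ gives $\frac12\sigma^2y^2m_{yy}+\alpha ym_y-cm_x-\delta m=0$. In terms of $z$, and with $E=\frac12\sigma^2y^2m_{yy}/m$, this reads

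$$E=\tfrac12\sigma^2(f+f^2-f')=\delta+\alpha f-c(R-f),\qquad c'=cf/R.\tag{5.3}$$

*We claim that $f>0$.* Suppose $f<0$ between two zeros. At the left zero $f'\le0$, so $Rc\le\delta$ by (5.3). Then $c$ decreases strictly, so $Rc<\delta$ and $f'<0$ at the right zero. This is impossible. Hence $f\ge0$. At a zero we would then have $f'=0$ and $c=\delta/R$. This is an equilibrium of the system (5.3), and so $f\equiv0$, which contradicts the values at the edges.

Since $m=e^{\gamma w^0}(1-\pi^0)$, the claim says that $(\pi^0)'>\gamma\pi^0(1-\pi^0)\ge0$. So $w^0$ is convex.

*We claim that $E>0$.* We have $c(1-\pi^0)=n(B(H^0_x))$. So at the buying edge,

$$E=\gamma B(H_x^0)+\alpha R\pi^0>0.$$

At any zero of $E$, (5.3) gives

$$E'=\alpha(f+f^2)+cf^2(1+1/R)>0.$$

Thus $E$ has no first zero in the cone. It follows that $m$ is strictly convex in $y$ on the whole half-line.

Now $\Phi_\eta=J/(H^0)^\gamma$, where $J=V^0(x,y+y\eta)-V^0-y\eta V^0_y$. Strict concavity of $V^0$ in $y$ gives $J<0$, and strict convexity of $m$ gives $J_x>0$. Since $(H^0)^\gamma$ is nondecreasing in $x$, we obtain $\partial_x\Phi_\eta>0$. This is the same as $\Phi_\eta'<0$. $\square$

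**Theorem 5.3.** *Suppose that (5.1) holds and that $\nu\ne0$. Then, for every $\varepsilon>0$,*

$$V<V^0\quad\text{and}\quad\frac{V_y}{V_x}\le\frac{V^0_y}{V^0_x}\qquad\text{in the open quadrant.}$$

*In particular $\omega_-\le\omega_-^0$ and $\omega_+\le\omega_+^0$. If $\nu$ is finite, both of these inequalities are strict.*

*Proof.* Put $r=w-w^0$. It extends continuously to $[-\infty,\infty]$, and $r'$ has the sign of $V_y/V_x-V_y^0/V_x^0$. Therefore

$$r'\ge0\text{ on }\{z\le z_-\}\cup\{z\ge z_+^0\},\qquad r'\le0\text{ on }\{z\le z_-^0\}\cup\{z\ge z_+\}.\tag{5.4}$$

At a point where $r'=0$ we have $H_x=e^rH_x^0$. At such a point, (5.2) and the identity $U(st)=U(s)+s^\gamma U(t)$ give

$$\Psi:=\mathcal GH-\mathcal G^0H^0=\tfrac12\sigma^2r''+\int\Phi_\eta\,\nu(d\eta)+\int e^{\gamma D_\eta w^0}U(e^{D_\eta r})\,\nu(d\eta).\tag{5.5}$$

Put $\Lambda=B(H_x)-B(H_x^0)$. By Lemma 5.1,

$$\Psi\ge\Lambda\text{ on }[z_-,z_+],\qquad\Psi\le\Lambda\text{ on }[z_-^0,z_+^0].\tag{5.6}$$

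(i): *$r<0$.* By (5.4), $r$ attains its maximum in $[z_-,z_+]$. There $\Psi<0$ by (5.5) and Lemma 5.2. So $\Lambda<0$, that is, $r<0$.

(ii): *$r$ is nonincreasing.* We use a two-point maximum principle, a device familiar from [AC]. Suppose that $r(z_2)-r(z_1)$ has a positive maximum over $-\infty\le z_1\le z_2\le\infty$. By (5.4), projecting $z_1$ onto $[z_-^0,z_+^0]$ and then $z_2$ onto $[z_-,z_+]$ preserves both the order and the maximality. So we may assume that the points lie in these intervals.

Then $r'=0$ at both points, and $r''(z_2)\le0\le r''(z_1)$. By Lemma 5.2, $\Phi_\eta(z_2)\le\Phi_\eta(z_1)$.

For the last term of (5.5), put $A_j=e^{\gamma D_\eta w^0(z_j)}$ and $U_j=U(e^{D_\eta r(z_j)})$. Shifting both points by $\log(1+\eta)$ shows that $U_2\le U_1$.

* If $\eta>0$, then $A_2\ge A_1$ by convexity of $w^0$, and $U_2\le0$ by shifting only $z_2$. So $A_2U_2\le A_1U_2\le A_1U_1$.
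* If $\eta<0$, then $A_2\le A_1$, and $U_1\ge0$ by shifting only $z_1$. So $A_2U_2\le A_2U_1\le A_1U_1$.

Hence $\Psi(z_2)\le\Psi(z_1)$, and (5.6) gives $\Lambda(z_2)\le\Lambda(z_1)$.

On the other hand, $\beta(t)=B(e^t)$ has derivative $n(B(e^t))$. So it is strictly increasing, and it is concave because $\gamma\ge0$. Let $t_j=\log H^0_x(z_j)$ and $r_j=r(z_j)$. Then $t_1\le t_2$ and $r_1<r_2<0$, so

$$\Lambda(z_1)=\beta(t_1+r_1)-\beta(t_1)\le\beta(t_2+r_1)-\beta(t_2)<\beta(t_2+r_2)-\beta(t_2)=\Lambda(z_2).$$

This contradiction proves (ii). The weak inequalities for the edges follow.

(iii): *Strictness.* Let $\nu$ be finite, and suppose that $z_-=z_-^0$ or $z_+=z_+^0$. Call this point $\bar z$. Then $r'(\bar z)=0$, and $r''(\bar z)=0$ by (ii). On one side of $\bar z$ both equations hold, so there

$$\tfrac12\sigma^2r''=\Lambda-\int\Phi_\eta\,\nu(d\eta)-\int e^{\gamma D_\eta w^0}U(e^{D_\eta r})\,\nu(d\eta)+r'F$$

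for a $C^1$ function $F$. The right hand side is $C^1$, because $\nu$ is finite with finite mean. We differentiate it at $\bar z$.

* The last term contributes zero.
* With $t=\log H_x^0$, we have $\Lambda'=[\beta'(t+r)-\beta'(t)]\,t'\ge0$.
* The derivative of $e^{\gamma D_\eta w^0}U(e^{D_\eta r})$ is nonpositive, since $D_\eta\pi^0\cdot D_\eta r\le0$ and $D_\eta r'\le0$.
* By Lemma 5.2, $\Phi_\eta'<0$.

So $r$ has a strictly positive one-sided third derivative at $\bar z$. Then $r'>0$ at nearby points on that side, contradicting (ii). $\square$

## For future research

* Theorems 3.2 and 4.2 concern small costs. It would be interesting to find a frictionless criterion which makes the Black–Scholes market the worst case at every cost level.
* Without costs, compensated jumps lower the Merton fraction for every risk aversion. Our proof of Theorem 5.3 uses $\gamma\ge0$ in several places, and we do not know whether the result holds for $\gamma<0$.
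* We have not treated leverage, where $\zeta$ need not be bounded, or several stocks.
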